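\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\smax}{smax}
\newcommand{\E}{\mathbb{E}}

\title{How a large random access memory learns in a POMDP:\\ global convergence from a random initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a partially observable Markov decision process (POMDP) needs a memory, and learning the memory update together with the policy is a non-convex problem. Experiments suggest that an unconstrained memory trained from a random initialization performs poorly, so that its architecture or its initialization must be designed. Here we determine what gradient ascent does with such a memory when its number $M$ of states is large. All transitions are allowed and the initial weights are independent Gaussians, so the memory starts out useless. We treat two parametrizations. (i) With separate softmaxes for the action and the memory update, and any positive entropy bonus on the actions, our main result is that a single run approaches the best regularized gain among all history-dependent policies. This holds in every discounted POMDP, in time $o(M)$, with probability tending to one. (ii) With the joint softmax of Geiger, Eloy and Wyart and no bonus, training achieves, in the absence of ties, the gain of exactly one step of policy iteration with perfect recall. This solves their two-hypothesis problem when the prior is slightly biased, but the same algorithm can fail for an almost exponential time when exploration is needed. In both cases the largest initial weights grow into a tree that records the history.
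\end{abstract}

\section{Introduction}

In a partially observable Markov decision process (POMDP), the best action may depend on everything the agent has seen. A classical way to summarize this history is a finite-state controller: the agent has $M$ memory states, and learns both how to act in each state and how to move between them. The gradient of the gain with respect to both rules can be computed or sampled \citep{meuleau,aberdeen,kar}. But the gain is not concave, and finding the best controller of a given size is NP-hard \citep{vlassis}.

In practice, memory is hard to learn from scratch. \citet{aberdeen} observed that the gradient nearly vanishes when the memory transitions are nearly uniform, and proposed sparse controllers. Other remedies restrict what the agent can write in its memory \citep{toroicarte}, or pretrain the memory on a prediction task \citep{predinit}. \citet{geiger} studied the question in a two-hypothesis testing problem. They found that gradient flow on a \emph{random access memory} (RAM), in which all transitions are allowed, gives very poor results from a random initialization. They concluded that the architecture should be constrained, and pointed out that principles for choosing the architecture and the initialization are missing.

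Existing guarantees do not settle the matter. Softmax policy gradient converges globally when the state is observed \citep{agarwal,mei_a}. For POMDPs, \citet{cayci_nac} fix the memory update in advance and pay an inference error. \citet{cayci_rnn} train a recurrent network close to its initialization, with bounds that involve an approximation error and a concentrability coefficient. \citet{kutay} bound the loss due to finite memory and construct controllers from a model. We know of no result showing that gradient ascent, started from an uninformative memory, builds a near-optimal one.

Here we prove that it does when $M$ is large. The initial weights are independent Gaussians. There is no pretraining, no imposed sparsity and no restart. At initialization every memory transition has probability at most $M^{-1+o(1)}$, and after its first step the agent plays almost uniformly, whatever it has seen.

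Our main finding concerns the \emph{split} RAM, which has one softmax for the action and one for the memory update. We train it with the usual entropy bonus on the actions \citep{williamspeng}. Its regularized gain approaches the optimum over all history-dependent policies, in every POMDP (Theorem~\ref{thm:split}). No observability, mixing or coverage assumption is made. The error bound improves with the scale of the initial memory weights, over an explicit range, and reaches $M^{-1/(\ln\ln M)^{O(1)}}$. The result also holds for model-free stochastic gradient ascent (Corollary~\ref{cor:sgd}).

We then study the \emph{joint} RAM, which is the parametrization of \citet{geiger}, without any bonus. In the absence of ties, it reaches the gain of the history-dependent policy that is greedy with respect to the uniformly random policy (Theorem~\ref{thm:joint}). In the two-hypothesis problem this policy is Bayes-optimal. In other problems the gain can remain bounded away from the optimum until time $\exp(M^{0.9})$ (Proposition~\ref{prop:trap}).

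Both theorems come from one mechanism. Softmax gradient ascent favors the choices that are already likely, which is usually seen as a defect \citep{mei_b}. In a large RAM, it makes each visited state select its successors among its few largest initial weights. These point to states that nothing else uses, so distinct histories are sent to distinct states. The outcome recalls the benefits of overparametrization \citep{chizat} and the lottery ticket hypothesis \citep{frankle} for neural networks.

\section{POMDPs and random access memories}

\subsection{General formulation}

\begin{definition}[Environment]
Fix finite sets $A$ of actions, with $|A|\ge2$, and $Y$ of observations, and a discount $\gamma\in(0,1)$. A history is a finite word $h=a_0y_0\cdots a_{n-1}y_{n-1}$. An environment specifies, for each history $h$ and action $a$, the law $P(\cdot|h,a)$ of the next observation and a mean reward $R(h,a)\in[0,1]$.
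\end{definition}

Every POMDP with bounded rewards takes this form once the hidden state is integrated out and the rewards are rescaled. An initial observation can be delivered by a dummy first step. The gain of a policy is $J=\E\sum_{n\ge0}\gamma^nR(h_n,a_n)$, and $J^*$ is its maximum over all history-dependent policies.

\begin{definition}[Optimal regularized gain]
Let $\lambda\ge0$ and let $\Ent$ be the Shannon entropy. For $x\in\mathbb R^A$, let $\smax x$ be the maximum of $\sum_a\pi(a)x_a+\lambda\Ent(\pi)$ over distributions $\pi$ on $A$. Let $V^*$ be the unique bounded solution of
\[
V^*(h)=\smax Q^*(h,\cdot),\qquad Q^*(h,a)=R(h,a)+\gamma\sum_yP(y|h,a)V^*(hay).
\]
We write $\pi^*(\cdot|h)$ for a maximizing distribution, and $G^*=V^*(\emptyset)$.
\end{definition}

Thus $G^*\ge J^*$ is the best gain of an agent with unlimited memory that also receives, at each step, $\lambda$ times the entropy of its action distribution.

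\subsection{Types of memory considered}

\begin{definition}[RAM]
A RAM has states $1,\dots,M$ and starts in state $1$. In state $i$ the agent draws $a\sim\pi(\cdot|i)$ and observes $y$. The triple $\rho=(i,a,y)$ is called a \emph{row} of $i$. The next state is $j$ with probability
\[
p(j|\rho)=e^{w_{\rho j}}/Z_\rho,\qquad Z_\rho=\sum_{k=1}^Me^{w_{\rho k}} .
\]
The pair $(\rho,j)$ is a \emph{link} from $i$ to $j$, with weight $w_{\rho j}$. The regularized gain is
\[
G=\E\sum_{n\ge0}\gamma^n\big[R(h_n,a_n)+\lambda\Ent(\pi(\cdot|i_n))\big]\le G^*.
\]
\end{definition}

\begin{definition}[Split RAM]
The action rule is $\pi(a|i)\propto e^{\phi_{ia}}$, the parameters are $\theta=(\phi,w)$, and $\lambda>0$.
\end{definition}

\begin{definition}[Joint RAM]
Each state $i$ plays a fixed action $a(i)$, and each action is assigned to $M/|A|$ states. The parameters are $\theta=w$, and $\lambda=0$, so that $G=J$.
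\end{definition}

A state of the joint RAM is a pair made of a memory content and an action. One softmax chooses the next pair from the memory content, the last action and the last observation. This is the RAM of \citet{geiger} with $M/|A|$ memory contents, started from a prescribed content and action. The rows with $a\ne a(i)$ are never used, and we keep them only to unify the notation.

\subsection{Optimization algorithm}\label{sec:algo}

Let $\ell=\sqrt{2\ln M}$ and fix $\sigma_0>0$. The initial parameters are independent, with
\begin{equation}\label{eq:init}
\phi_{ia}(0)\sim\mathcal N(0,\sigma_0^2),\qquad w_{\rho j}(0)\sim\mathcal N(0,\sigma^2),\qquad \sigma_0\le\sigma\le\frac{\ell}{(\ln\ell)^3}.
\end{equation}
The standard choice $\sigma=\sigma_0=1$ is allowed. The training time is
\[
T=Me^{-3\sigma\ell/4}=o(M).
\]

\begin{definition}[Training curve]
A training curve is a Lipschitz curve $\theta(t)$, $t\in[0,T]$, that starts from \eqref{eq:init} and satisfies, almost everywhere,
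\begin{equation}\label{eq:flow}
\frac{d}{dt}\theta=\nabla G(\theta)+\zeta(t),\qquad \|\zeta(t)\|\le M^{-2}.
\end{equation}
The norm is Euclidean. The case $\zeta=0$ is the \emph{gradient flow}, which is defined for all $t\ge0$.
\end{definition}

The error $\zeta$ is arbitrary. It will account for discrete steps and for sampling.

\subsection{The uniform policy and its improvement}

Let $\bar S=\E\Ent(\pi(\cdot|i))$ be the mean entropy of a state at initialization. Define $V_0$ as the bounded solution of
\[
V_0(h)=\lambda\bar S+\frac1{|A|}\sum_aQ_0(h,a),\qquad Q_0(h,a)=R(h,a)+\gamma\sum_yP(y|h,a)V_0(hay).
\]
This is the value of playing uniformly with a constant bonus $\lambda\bar S$. Optimizing only the next action improves it by
\[
\Delta(h)=\smax Q_0(h,\cdot)-V_0(h).
\]

\begin{definition}[Greedy policy]
For the joint RAM, the environment \emph{has gap} $\delta>0$ if, at each nonempty history $h$, one action has a value $Q_0(h,a)$ that exceeds all the others by at least $\delta$. The greedy policy plays $a(1)$ first and this action afterwards. Its gain is $J^{\rm gr}$.
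\end{definition}

At every nonempty history,
\begin{equation}\label{eq:margin}
\Delta(h)\ge\lambda(\ln|A|-\bar S)>0\quad\text{(split RAM)},\qquad \Delta(h)\ge\delta/2\quad\text{(joint RAM with gap $\delta$)}.
\end{equation}
The first bound follows by taking the uniform distribution in the definition of $\smax$. It holds in every environment.

Throughout, $M$ is sufficiently large. The threshold on $M$, the constants $C$ and the symbols $O$ and $o$ depend only on $|A|,|Y|,\gamma,\lambda,\sigma_0$, and on $\delta$ when a gap is assumed.

\subsection{Two-hypothesis testing problem}\label{sec:2hyp}

In the problem of \citet{geiger} there are two arms, A and B. One of them succeeds with probability $(1+\mu)/2$ and the other with probability $(1-\mu)/2$, where $0<\mu<1$. Each arm is the better one with prior probability $1/2$. The agent observes the outcome of its pull, which we normalize to be $0$ or $1$. Put $\alpha=(1-\mu)/(1+\mu)$. Performance is measured by the discounted frequency $q$ of playing the worse arm, so that
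\begin{equation}\label{eq:q}
(1-\gamma)J=\tfrac{1+\mu}{2}-\mu q .
\end{equation}
We write $q_{\rm Bayes}$ for the smallest value of $q$ with unlimited memory.

\section{Growth of a tree in a random access memory}\label{sec:tree}

The largest weight of a row is initially close to $\sigma\ell$. We classify the links using the scales
\[
\eta=\frac{(\ln\ell)^2}{\ell},\qquad K=e^{2(\ln\ell)^2},\qquad \xi=e^{-\sigma\ell/8},\qquad
D=\Big\lceil\frac{2\sigma\ell}{\ln(1/\gamma)}\Big\rceil,\qquad H=\Big\lceil\frac{\sigma\ell}{(\ln\ell)^{5/2}}\Big\rceil .
\]
By \eqref{eq:init}, we have $H\le D$, $\xi=o(1/\ell)$ and
\begin{equation}\label{eq:scales}
e^{\sigma\ell}=M^{o(1)},\qquad N:=(|A||Y|K)^{D+1}=M^{o(1)},\qquad (|A||Y|K)^{H+1}=\xi^{-o(1)} .
\end{equation}

\begin{definition}[Leading tree]
A link is \emph{strong} if $w(0)>\sigma\ell/2$, and \emph{weak} otherwise. It is \emph{leading} if $w(0)\ge\sigma(\ell-2\eta)$.

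A \emph{node} is a state that can be reached from state $1$ by at most $D$ leading links, and its depth is the least number of links needed. An \emph{edge} is a leading link that leaves a node of depth less than $D$. Every other link is an \emph{exit}.

A state is \emph{exposed} if it is a node or receives a strong link from a node.
\end{definition}

These notions depend only on the initialization, and the algorithm does not use them.

\begin{lemma}\label{lem:init}
With probability at least $1-M^{-1/5}$, the following statements hold at time $0$.
\begin{itemize}
\item[(I1)] All parameters lie in $[-2\sigma\ell,2\sigma\ell]$.
\item[(I2)] Each row contains, and each state receives, at most $M^{3/4}$ strong links.
\item[(I3)] In each row, the sum of $e^w$ over the weak links lies in $[M/3,\,2Me^{\sigma^2/2}]$. If the target $j$ of a weak link of the row is drawn with probability proportional to $e^w$, the means of $\pi(a|j)$ and of $\Ent(\pi(\cdot|j))$ are within $M^{-1/3}$ of $1/|A|$ and of $\bar S$.
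\item[(I4)] Each row has at most $K$ leading links. For each row and each $x\in[0,B]^A$, where $B=(1+\lambda\ln|A|)/(1-\gamma)$, the row has a link of weight at least $\sigma(\ell-\eta)$ whose target $b$ satisfies
\[
\sum_a\pi(a|b)x_a+\lambda\Ent(\pi(\cdot|b))\ge\smax x-C/\ell .
\]
\item[(I5)] Every strong link from a node to a node is an edge. State $1$ receives no edge, and every other node receives exactly one.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

On this event the edges form a tree with at most $N$ nodes, and at most $M^{3/4+o(1)}$ states are exposed. The path from the root to a node $j$ spells a history $h^j$. Until it takes an exit, the agent therefore remembers its whole history.

At time $0$ the agent takes an exit at its first step with probability $1-M^{-1+o(1)}$. The next lemma says that training reverses this. Let $n_{\rm ex}$ be the index of the first state reached through an exit, and let
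\[
L(t)=\E\big[\gamma^{n_{\rm ex}}\mathbf 1\{n_{\rm ex}\le H\}\big]
\]
under the parameters $\theta(t)$.

\begin{lemma}\label{lem:confine}
Assume (I1)--(I5). Consider the split RAM in any environment, or the joint RAM in an environment with gap $\delta$. Along every training curve, at all times $t\le T$:
\begin{itemize}
\item[(R1)] each weak link has $|w(t)-w(0)|\le\xi$;
\item[(R2)] each exit has $w(t)\le2\sigma\ell+1$;
\item[(R3)] in the split case, each unexposed state $i$ has $\|\phi_i(t)-\phi_i(0)\|_\infty\le\xi$.
\end{itemize}
Moreover,
\begin{equation}\label{eq:leak}
\frac1T\int_0^TL(t)\,dt\le\xi^{2-o(1)} .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dyn}.
\end{proof}

The proof views the links of a row as running a race. In a suitable clock, $e^{-w}$ decreases at a speed equal to the advantage of the link, and the race ends when one of these numbers approaches zero. By (I4), some edge starts near the front and runs at a speed close to $\Delta(h)$ or more. An exit that starts anywhere near the front leads to a state with untrained rows, so it cannot run appreciably faster, and it loses. The main difficulty is that all the rows are trained at once, and that exits can bring the agent back into the tree with the wrong history.

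\section{Gain for the split RAM}

\begin{theorem}\label{thm:split}
Consider the split RAM, with any $\lambda>0$ and the initialization \eqref{eq:init}. For all sufficiently large $M$, the following holds with probability at least $1-M^{-1/5}$. In every environment, every training curve satisfies
\begin{equation}\label{eq:main}
G(\theta(T))\ge G^*-\varepsilon_M,\qquad \varepsilon_M=\exp\Big(-\frac{\sigma\ell}{(\ln\ell)^3}\Big),
\end{equation}
and consequently
\[
J(\theta(T))\ge J^*-\frac{\lambda\ln|A|}{1-\gamma}-\varepsilon_M .
\]
For the gradient flow, both bounds hold at all times $t\ge T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

\paragraph{Note} Taking $\lambda$ small and then $M$ large gives a policy whose gain is arbitrarily close to $J^*$. In the two-hypothesis problem, \eqref{eq:q} gives $q\le q_{\rm Bayes}+(\lambda\ln2)/\mu+o(1)$. For fixed $\sigma$, the error is $\varepsilon_M=\exp(-(\ln M)^{1/2-o(1)})$. For the largest $\sigma$ allowed in \eqref{eq:init}, it is $M^{-2/(\ln\ell)^6}$. The bound thus suggests initializing the memory weights at a scale close to $\sqrt{\ln M}$, and the action weights at scale one.

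\medskip
The environment need not be known. Suppose that the agent receives rewards $r_n\in[0,1]$ with conditional mean $R(h_n,a_n)$. The REINFORCE estimator \citep{williams} draws $n$ with probability $(1-\gamma)\gamma^n$, runs the agent up to the action $a_n$, and returns
\begin{equation}\label{eq:reinforce}
\frac{1}{1-\gamma}\Big[\big(r_n+\lambda\Ent(\pi(\cdot|i_n))\big)\nabla\ln\Pi+\lambda\nabla\Ent(\pi(\cdot|i_n))\Big].
\end{equation}
Here $\Pi$ is the product of the probabilities of the actions and memory updates that the agent chose.

\begin{corollary}\label{cor:sgd}
Perform $M^4$ steps of gradient ascent of size $T/M^4$, each using the average of $M^9$ independent copies of \eqref{eq:reinforce}. In every environment, the final parameters satisfy the bounds of Theorem~\ref{thm:split} with probability at least $1-2M^{-1/5}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sgd}. We have not optimized the exponents.
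\end{proof}

\section{Gain and traps for the joint RAM}

Without a bonus, each row commits to the action that wins its race. The race is decided while the rest of the trajectory is still uniformly random, and this determines the limit.

\begin{theorem}\label{thm:joint}
Consider the joint RAM with $\sigma=\sigma_0$, in an environment with gap $\delta>0$. With probability tending to one as $M\to\infty$, every training curve satisfies
\[
J(\theta(T/2))=J^{\rm gr}+o(1).
\]
For the gradient flow, $J(\theta(t))\ge J^{\rm gr}-o(1)$ at all times $t\ge T/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:joint}.
\end{proof}

Suppose that actions affect neither the observations nor the later rewards, as in prediction and filtering tasks. Then $Q_0(h,a)-R(h,a)$ does not depend on $a$, and the greedy policy is optimal after the prescribed first action. Greedy improvement of the random policy is also optimal in many fully observed benchmarks \citep{laidlaw}. In the two-hypothesis problem, it is enough to break the ties.

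\begin{corollary}\label{cor:bandit}
Train the joint RAM by gradient flow on the two-hypothesis problem, with $\sigma=\sigma_0$, first action A, and any fixed prior odds in $(1,1/\alpha)$ in favor of A. Evaluate $q$ under the original prior $1/2$. With probability tending to one, $q=q_{\rm Bayes}+o(1)$ at all times $t\ge T/2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:bandit}.
\end{proof}

When the action that looks best under random play is the wrong one, a large memory is harmful.

\begin{proposition}\label{prop:trap}
There is an environment with $|A|=|Y|=2$ that has a deterministic optimal controller with two states, and in which the following holds. With probability tending to one, the gradient flow of the joint RAM satisfies $J(\theta(t))\le\frac34J^*$ for all $t\le\exp(M^{0.9})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

Softmax policy gradient is known to be exponentially slow on some large fully observed problems \citep{li}. Here the problem is fixed and lasts three steps, and the delay grows with the size of the memory alone.

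\section{Conclusion}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}\toprule
& Split RAM & Joint RAM\\ \midrule
Entropy bonus & any $\lambda>0$ & none\\
Assumption on the environment & none & gap $\delta>0$\\
Gain reached in time $o(M)$ & $G^*$ & $J^{\rm gr}$\\
Two-hypothesis problem & $q\le q_{\rm Bayes}+(\lambda\ln2)/\mu$ & $q=q_{\rm Bayes}$ (biased training prior)\\ \bottomrule
\end{tabular}
\caption{Outcome of one run from a Gaussian initialization, in the limit $M\to\infty$.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the results. A large unconstrained memory can be trained from a random initialization, because gradient ascent selects a sparse architecture by itself. What can fail is the exploration of actions, and an entropy bonus in the split parametrization provides it.

The results are asymptotic at a fixed discount, and the memory they require is very large. They do not contradict the experiments of \citet{geiger}, which use at most $64$ memory contents. The tree stores histories without compressing them, and it occupies only $M^{o(1)}$ states. Whether gradient ascent can learn a compact memory when one exists remains open. We have also not determined the limit of the joint RAM in the presence of ties, which includes training on the two-hypothesis problem with a prior of exactly $1/2$.

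\appendix

\section{Values and gradients}\label{app:grad}

Let $V(h,i)$ be the regularized gain of the agent started in state $i$ after the history $h$. It is defined for every pair $(h,i)$, and $G=V(\emptyset,1)$. The Bellman equations are
\begin{align*}
V(h,i)&=\sum_a\pi(a|i)Q(h,i,a)+\lambda\Ent(\pi(\cdot|i)),\\
Q(h,i,a)&=R(h,a)+\gamma\sum_yP(y|h,a)\,U(hay,(i,a,y)),\qquad U(h,\rho)=\sum_jp(j|\rho)V(h,j).
\end{align*}
All these values lie in $[0,B]$, as do $V^*$, $V_0$, $Q_0$ and $\Delta$.

The logarithm of a softmax and the entropy of a softmax on $A$ have gradients and Hessians of norm at most $C$. The expected regularized reward at step $n$ therefore has gradient and Hessian of norm at most $C(n+1)^2$. Summing with the weights $\gamma^n$ shows that $\|\nabla V(h,i)\|\le C$ and that $\nabla G$ is $C$-Lipschitz.

\emph{Block} $i$ of the parameters consists of $\phi_i$, if present, and the weights of the rows of $i$. Let $g(h,i)$ be the vector supported on block $i$ with coordinates
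\begin{align*}
\phi_{ia}:&\quad\pi(a|i)\big[Q(h,i,a)-\lambda\ln\pi(a|i)-V(h,i)\big],\\
w_{\rho j}:&\quad\gamma\,\pi(a|i)P(y|h,a)\,p(j|\rho)\big[V(hay,j)-U(hay,\rho)\big],\qquad\rho=(i,a,y).
\end{align*}
Then $\|g(h,i)\|_1\le C$. Differentiating the Bellman equations and iterating gives the usual policy gradient formula
\begin{equation}\label{eq:pg}
\nabla V(h,i)=\E\Big[\sum_{n\ge0}\gamma^ng(h_n,i_n)\ \Big|\ (h_0,i_0)=(h,i)\Big].
\end{equation}

For the agent started at $(\emptyset,1)$, let $d(h,i)=\sum_n\gamma^n\Pr(h_n=h,\,i_n=i)$ and $d(i)=\sum_hd(h,i)\le1/(1-\gamma)$. For $\rho=(i,a,y)$, let $d(hay,\rho)=\gamma\,d(h,i)\pi(a|i)P(y|h,a)$, and let $d(\cdot,\rho)$ vanish on the other histories. Then
\begin{equation}\label{eq:gw}
\frac{\partial G}{\partial w_{\rho j}}=\frac{e^{w_{\rho j}}}{Z_\rho}\sum_hd(h,\rho)\big[V(h,j)-U(h,\rho)\big].
\end{equation}
The coordinates of $\nabla G$ sum to zero over each row, and over each $\phi_i$.

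Along a training curve, $\dot G\ge\frac12\|\nabla G\|^2-\frac12M^{-4}$. Since $0\le G\le B$ and $T\le M$,
\begin{equation}\label{eq:energy}
\int_0^T\|\nabla G\|^2dt\le C,\qquad\int_0^T\|\nabla G\|\,dt\le C\sqrt T,\qquad G(\theta(t'))\ge G(\theta(t))-M^{-3}\quad(t\le t'\le T).
\end{equation}

\section{Proof of Lemma~\ref{lem:init}}\label{app:init}

Let $\bar\Phi(z)$ be the probability that a standard Gaussian exceeds $z$. Recall that $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ and $e^{-\ell^2/2}=1/M$.

\paragraph{(I1)} There are $O(M^2)$ parameters, and each fails with probability at most $2M^{-4}$.

\paragraph{(I2)} A link is strong with probability $\bar\Phi(\ell/2)=o(M^{-1/4})$. Each count is binomial with mean $o(M^{3/4})$. By the Chernoff bound, it exceeds $M^{3/4}$ with probability at most $2^{-M^{3/4}}$.

\paragraph{(I3)} The variables $e^w\mathbf 1\{w\le\sigma\ell/2\}$ of a row are independent, identically distributed and bounded by $M^{o(1)}$. Their mean lies in $[\frac12-o(1),e^{\sigma^2/2}]$. By Hoeffding's inequality, their sum is within $M^{0.6}$ of its mean, except with probability $\exp(-M^{0.2-o(1)})$. This gives the first claim.

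In the joint case, the same bound applied to the states of each action gives the second claim. In the split case, condition on $w$. The probabilities used to draw $j$ are at most $M^{-1+o(1)}$, and so is the sum of their squares. The $\phi_j$ are independent, and $\E\pi(a|j)=1/|A|$ by symmetry. Hoeffding's inequality bounds the failure probability by $\exp(-M^{1/3-o(1)})$.

\paragraph{(I4)} For $c\in\{1,2\}$,
\[
M\bar\Phi(\ell-c\eta)\sim\frac{e^{c(\ln\ell)^2}}{\ell\sqrt{2\pi}} .
\]
The number of leading links of a row has mean $o(K)$, so it exceeds $K$ with probability at most $2^{-K}$.

In the split case, divide $[0,B/\lambda]^A$ into $O(\ell^{|A|})$ equal cubes of side at most $1/\ell$. The vector $\phi_j(0)$ falls in a given cube with probability at least $\ell^{-|A|}/C$. The probability that a given row has no link of weight at least $\sigma(\ell-\eta)$ to a state in a given cube is therefore at most
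\[
\exp\big(-e^{(\ln\ell)^2}\ell^{-|A|-1}/C\big).
\]
Given $x$, choose such a link for the cube that contains $x/\lambda$. The expression in (I4) is a $C$-Lipschitz function of $\phi_b$ and equals $\smax x$ at $\phi_b=x/\lambda$, which gives the inequality. In the joint case, replace the cubes by the $|A|$ classes of states, and choose $b$ so that $a(b)$ maximizes $x$.

Since $e^{(\ln\ell)^2}$ exceeds every power of $\ell$, the failure probabilities in (I2)--(I4) are smaller than every power of $1/M$, even after a union bound over rows, states and cubes.

\paragraph{(I5)} Explore the nodes in breadth-first order, asking of one link at a time only whether it is leading. Stop if more than $N$ states have been found, which (I4) excludes. At most $CN^2$ of the links queried point to a state that has already been found. Each of them is leading with conditional probability at most $M^{-1/4}$. If none of them is, the edges form a tree rooted at $1$.

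At the end of the exploration, each exit between two nodes has either not been queried or been found not to be leading. It is strong with conditional probability at most $M^{-1/4}$, and there are at most $CN^2$ such links. The total failure probability is $M^{-1/4+o(1)}$. \qed

\section{Proof of Lemma~\ref{lem:confine}}\label{app:dyn}

Conditions (R1)--(R3) are closed and hold strictly at time $0$. Let $T'\le T$ be the largest time such that they hold on $[0,T']$. We work on this interval, and show that they hold there strictly. By continuity, this implies $T'=T$. Put
\[
\beta=e^{\sigma\ell/2}/M,\qquad\text{so that}\qquad\beta T=\xi^2 .
\]
Let $Z'_\rho$ be the sum of $e^w$ over the exits of the row $\rho$. All weak links are exits. By (I2), (I3), (R1) and (R2),
\begin{equation}\label{eq:Z}
M/4\le Z'_\rho\le3Me^{\sigma^2/2},\qquad Z_\rho\ge Z'_\rho .
\end{equation}
Hence each weak link has probability at most $C\beta$, and each link of weight at most $2\sigma\ell+1$ has probability at most $M^{-1+o(1)}$. The latter bound applies to all exits.

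\subsection{Visits after an exit}

Start the agent at $(h^b,b)$, where $b$ is a node. Let $d^\circ_b(j)$ be the expected discounted number of visits to $j$ before any exit has been taken. These visits are to nodes $j$, and occur with the history $h^j$. Let $\nu_b(i)$ be the expected discounted number of all other visits to $i$. We claim that
\begin{equation}\label{eq:nu}
\nu_b(i)\le M^{-1+o(1)}\ \text{ for all } i,\qquad \nu_b(i)\le C\beta\ \text{ if $i$ is a node or is unexposed.}
\end{equation}

A state that is not a node can only be entered through an exit. At each step it is therefore occupied with probability at most $M^{-1+o(1)}$.

Now let $i$ be a node or an unexposed state. By (I5) and the definition of exposure, every strong exit into $i$ comes from a state that is not a node. By (I2), the probability of entering $i$ through an exit at a given step is at most
\[
C\beta+M^{3/4}\cdot M^{-1+o(1)}\cdot M^{-1+o(1)}=O(\beta).
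\]
This settles the unexposed states. If the agent is at a node $i$ at step $n$ and has taken an exit, then for some $k\le n$ its last exit entered the $k$th ancestor of $i$ at step $n-k$. Thus $\nu_b(i)\le C\beta\sum_n(n+1)\gamma^n$, which proves \eqref{eq:nu}.

Summing separately over the unexposed and the exposed states gives
\[
\sum_i\nu_b(i)^2\le C\beta+M^{3/4+o(1)}M^{-2+o(1)}=O(\beta).
\]
Splitting \eqref{eq:pg} at the first exit, we obtain
\begin{equation}\label{eq:decomp}
\nabla V(h^b,b)=\sum_{\text{nodes }j}d_b^\circ(j)\,g(h^j,j)+v_b ,
\end{equation}
where block $i$ of $v_b$ has norm at most $C\nu_b(i)$. In particular $\|v_b\|\le C\sqrt\beta$, and the block of $v_b$ at any node has norm at most $C\beta$. The case $b=1$ is a decomposition of $\nabla G$.

\subsection{Values outside the tree}

Define
\[
W(h,\rho)=\sum_{\text{exits }(\rho,j)}\frac{e^{w_{\rho j}}}{Z'_\rho}V(h,j),\qquad
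f_h(j)=\sum_a\pi(a|j)Q_0(h,a)+\lambda\Ent(\pi(\cdot|j)).
\]
Note that $f_h(j)\le V_0(h)+\Delta(h)$. Let $\kappa=\sup_{h,\rho}|W(h,\rho)-V_0(h)|$. If $j$ is not a node, then $U=W$ on its rows, so $|V(h,j)-f_h(j)|\le\gamma\kappa$.

By (I2), (R1) and (R2), the distribution that defines $W(h,\rho)$ is within $O(\xi)$, in total variation, of the distribution in (I3). The latter gives mass at most $M^{-1/4+o(1)}$ to the exposed states. For an unexposed state $j$, (R3) shows that $f_h(j)$ is within $O(\xi)$ of its initial value. By (I3), the mean of the initial values is $V_0(h)+O(M^{-1/3})$. Hence $\kappa\le\gamma\kappa+C\xi$, that is,
\begin{equation}\label{eq:W}
W(h,\rho)=V_0(h)+O(\xi)\qquad\text{for all }h,\rho .
\end{equation}

Call a state \emph{idle} if all the edges that leave it have weight at most $2\sigma\ell+1$. States that are not nodes are always idle, and every state is idle at time $0$. In a row of an idle state, the edges have total probability at most $KM^{-1+o(1)}=O(\xi)$, so $U=W+O(\xi)$. Therefore
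\begin{equation}\label{eq:idle}
V(h,j)=f_h(j)+O(\xi)\qquad\text{if $j$ is idle.}
\end{equation}

\subsection{Values inside the tree}

In a fully observed problem, softmax gradient ascent increases the value of every state \citep{agarwal}. We need an approximate version for the nodes. Apply \eqref{eq:decomp} to a node $b$ and to the root. Since different blocks are orthogonal,
\[
\frac{d}{dt}V(h^b,b)=\sum_jd_b^\circ(j)d_1^\circ(j)\|g(h^j,j)\|^2+\sum_jd_b^\circ(j)\langle g(h^j,j),v_1\rangle+\langle v_b,\nabla G\rangle+\langle\nabla V(h^b,b),\zeta\rangle .
\]
The first term is nonnegative. The others are bounded in absolute value by $C\beta$, $C\sqrt\beta\,\|\nabla G\|$ and $CM^{-2}$. Integrating, and using \eqref{eq:energy} and $\beta T=\xi^2$, we get
\begin{equation}\label{eq:mono}
V(h^b,b)\big|_{t}\ge V(h^b,b)\big|_{0}-C\xi\qquad(t\le T').
\end{equation}

\subsection{Parameters that barely move}

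For a link $(\rho,j)$, let $z(t)=\int_0^t\zeta_{\rho j}$, so that $|z|\le1/M$. Put $u_{\rho j}=\exp(-w_{\rho j}+z)$. By \eqref{eq:flow} and \eqref{eq:gw},
\begin{equation}\label{eq:u}
\dot u_{\rho j}=-\frac{e^{z}}{Z_\rho}\sum_hd(h,\rho)\big[V(h,j)-U(h,\rho)\big].
\end{equation}
If $\rho$ is a row of $i$, this gives $|\dot u_{\rho j}|\le Cd(i)/M$.

A weak link has $u(0)\ge e^{-\sigma\ell/2}$, and $u$ changes by at most $CT/M=Ce^{-3\sigma\ell/4}$. Its weight therefore changes by $O(\xi^2)$, and (R1) holds strictly.

An unexposed state has $d(i)\le C\beta$ by \eqref{eq:nu}. Hence $\phi_i$ changes by $O(\beta T+1/M)=O(\xi^2)$, and (R3) holds strictly.

Every link has $u(0)\ge e^{-2\sigma\ell}$ by (I1), and $T/M\to0$. Consequently,
\begin{equation}\label{eq:rare}
\text{if $d(i)\le2e^{-2\sigma\ell}$ on $[0,t]$, then every link leaving $i$ has $w(t)\le2\sigma\ell+o(1)$.}
\end{equation}
By \eqref{eq:nu}, this applies to the states that are not nodes. It also applies to the nodes of depth $D$, for which $d(i)\le\gamma^D+C\beta$. It remains to prove (R2) strictly for the strong exits of the nodes of depth less than $D$.

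\subsection{The race in a row}

Let $i$ be a node of depth less than $D$. Fix a row $\rho=(i,a,y)$ and put $h=h^iay$. We abbreviate $U=U(h,\rho)$ and $W=W(h,\rho)$, and define
\[
m_\rho=\gamma\,d_1^\circ(i)\pi(a|i)P(y|h^i,a),\qquad s(t)=\int_0^t\frac{m_\rho}{Z_\rho}\,dt' .
\]
Thus $m_\rho$ is the discounted probability of using the row before any exit. We use $s$ as the clock of the row. By \eqref{eq:nu}, for each $j$,
\begin{equation}\label{eq:clean}
\sum_{h'}d(h',\rho)\big[V(h',j)-U(h',\rho)\big]=m_\rho\big[V(h,j)-U\big]+O(\beta).
\end{equation}

We first show that $U$ is close to $W$ for most of the time measured by this clock. By \eqref{eq:gw} and \eqref{eq:clean}, the sum of $\partial G/\partial w_{\rho j}$ over the exits is
\[
m_\rho\frac{Z'_\rho}{Z_\rho}(W-U)+O(\beta).
\]
It is the opposite of the sum over the at most $K$ edges, so its absolute value is at most $\sqrt K\,\|\nabla G\|$. By \eqref{eq:Z} and \eqref{eq:energy},
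\[
\int_0^{T'}|W-U|\,ds\le\frac CM\big(\sqrt{KT}+\beta T\big)\le M^{-1/3}.
\]
We now integrate \eqref{eq:u}. The factor $e^z$ and the error in \eqref{eq:clean} contribute $O(1/M)$ in total. With the last display and \eqref{eq:W}, we find that every link of the row satisfies
\begin{equation}\label{eq:race}
u_{\rho j}(t)=u_{\rho j}(0)-\int_0^t\big[V(h,j)-V_0(h)\big]\,ds+O\big(\xi s(t)+M^{-1/3}\big).
\end{equation}

Put $u_*=e^{-\sigma(\ell-\eta)}=M^{-o(1)}$. Apply (I4) with $x=Q_0(h,\cdot)$. It gives an edge $(\rho,b)$ with $u_{\rho b}(0)\le u_*$ and, at time $0$, $f_h(b)\ge V_0(h)+\Delta(h)-C/\ell$. Since $h^b=h$, \eqref{eq:idle} at time $0$ and \eqref{eq:mono} show that
\[
V(h,b)-V_0(h)\ge\Delta(h)-C/\ell\qquad\text{on }[0,T'].
\]
But $u_{\rho b}$ is always positive. So \eqref{eq:race} forces $(\Delta(h)-C/\ell)\,s(t)\le u_*+CM^{-1/3}$. Using \eqref{eq:margin}, we conclude that
\begin{equation}\label{eq:clock}
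\Delta(h)\,s(t)\le u_*(1+C/\ell),\qquad s(t)\le Cu_* .
\end{equation}

Let $(\rho,j)$ be a strong exit. It is not leading, so $u_{\rho j}(0)\ge u_*e^{\sigma\eta}$. By (I5), $j$ is not a node, so \eqref{eq:idle} gives $V(h,j)-V_0(h)\le\Delta(h)+O(\xi)$. By \eqref{eq:race} and \eqref{eq:clock},
\[
u_{\rho j}(t)\ge u_*\big(e^{\sigma\eta}-1-C/\ell\big)\ge u_*/\ell ,
\]
because $\sigma\eta\ge\sigma_0(\ln\ell)^2/\ell$. Thus $w_{\rho j}(t)\le\sigma\ell+\ln\ell+1/M<2\sigma\ell$, and (R2) holds strictly. Hence $T'=T$, and all the estimates of this appendix hold on $[0,T]$.

\subsection{The probability of an exit}

By definition, $L=\sum_\rho m_\rho Z'_\rho/Z_\rho$, where the sum is over the rows of the nodes of depth less than $H$. For each such row, \eqref{eq:Z} and \eqref{eq:clock} give
\[
\int_0^Tm_\rho\frac{Z'_\rho}{Z_\rho}\,dt=\int_0^TZ'_\rho\,ds\le CMe^{\sigma^2/2}u_*=CT\xi^2e^{\sigma^2/2+\sigma\eta}=T\xi^{2-o(1)},
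\]
since $\sigma=o(\ell)$. By \eqref{eq:scales}, there are at most $\xi^{-o(1)}$ such rows. This proves \eqref{eq:leak}. \qed

\section{Proofs for the split RAM}

\subsection{Proof of Theorem~\ref{thm:split}}\label{app:split}

Assume (I1)--(I5). This event does not depend on the environment.

\paragraph{No action becomes too rare.} Let $\tilde\phi_{ia}(t)=\phi_{ia}(t)-\int_0^t\zeta_{ia}$, which differs from $\phi_{ia}$ by at most $1/M$. The sum $\sum_a\tilde\phi_{ia}$ is constant, so $\max_a\tilde\phi_{ia}\ge-2\sigma\ell$. If $\tilde\phi_{ia}<-2\sigma\ell-B/\lambda-1$, then $-\lambda\ln\pi(a|i)>B$, and \eqref{eq:pg} gives $\partial G/\partial\phi_{ia}\ge0$. So $\tilde\phi_{ia}$ never falls below this level. Since the sum is constant, all the $\tilde\phi_{ia}$ are $O(\sigma\ell)$. Therefore $\pi(a|i)\ge M^{-o(1)}$ on $[0,T]$.

\paragraph{A good time.} By \eqref{eq:energy}, \eqref{eq:leak} and Markov's inequality, there is a time $t\le T$ at which
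\[
\|\nabla G\|\le C/\sqrt T=M^{-1/2+o(1)}\qquad\text{and}\qquad L(t)\le\xi .
\]
We work at this time. Call a node $j$ \emph{busy} if $d_1^\circ(j)\ge M^{-1/4}$. For a busy node, block $j$ of \eqref{eq:decomp} with $b=1$ gives $\|g(h^j,j)\|\le M^{-1/4+o(1)}$. Dividing the coordinate $\phi_{ja}$ by $\pi(a|j)$, we get
\begin{equation}\label{eq:busy}
\big|Q(h^j,j,a)-\lambda\ln\pi(a|j)-V(h^j,j)\big|\le M^{-1/5}\qquad\text{for all }a.
\end{equation}
In particular, $\pi(a|j)\ge c_0:=e^{-(B+1)/\lambda}$ at every busy node.

\paragraph{Comparison with the optimal policy.} We use a stopped form of the performance difference argument of \citet{kakade}. Let $j$ be busy and $h=h^j$. Average \eqref{eq:busy} over $a\sim\pi^*(\cdot|h)$, and use $-\sum_a\pi^*(a|h)\ln\pi(a|j)\ge\Ent(\pi^*(\cdot|h))$. This gives
\begin{align*}
V^*(h)-V(h,j)&\le M^{-1/5}+\sum_a\pi^*(a|h)\big[Q^*(h,a)-Q(h,j,a)\big]\\
&=M^{-1/5}+\gamma\sum_{a,y,k}\pi^*(a|h)P(y|h,a)\,p(k|j,a,y)\big[V^*(hay)-V(hay,k)\big].
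\end{align*}
Consider the process that starts at $(\emptyset,1)$, draws its actions from $\pi^*$ and updates its memory with $p$. Stop it at the first step $\tau$ at which it has just taken an exit, is at a node that is not busy, or has reached step $H$. Iterating the inequality gives
\[
G^*-G\le\frac{M^{-1/5}}{1-\gamma}+B\,\E[\gamma^\tau].
\]
A stopped path contains at most $H$ actions, all taken at busy nodes. Its probability is thus at most $c_0^{-H}$ times its probability under the agent's own action rule. Hence
\[
\E[\gamma^\tau]\le\gamma^H+c_0^{-H}\big(L(t)+NM^{-1/4}\big)\le\gamma^H+\xi^{1-o(1)},
\]
since $H=o(\sigma\ell)$. The quantities $M^{-1/5}$, $\gamma^H$ and $\xi^{1-o(1)}$ are all $o(\varepsilon_M)$. The last inequality of \eqref{eq:energy} carries the bound from time $t$ to time $T$, which proves \eqref{eq:main}.

The bound on $J$ follows from $G\le J+\lambda\ln|A|/(1-\gamma)$ and $G^*\ge J^*$. Along the gradient flow $G$ is nondecreasing, so both bounds persist after time $T$. \qed

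\subsection{Proof of Corollary~\ref{cor:sgd}}\label{app:sgd}

The estimator \eqref{eq:reinforce} has mean $\nabla G$. Its norm is at most $C(n+1)$, so its second moment is at most $C$. By Chebyshev's inequality, an average of $M^9$ copies is farther than $M^{-2}/2$ from $\nabla G$ with probability at most $CM^{-5}$. With probability at least $1-C/M$, this happens at none of the $M^4$ steps.

On that event, each step moves $\theta$ by at most $CM^{-3}$. Since $\nabla G$ is $C$-Lipschitz, the linear interpolation of the iterates satisfies \eqref{eq:flow}. It is therefore a training curve, and Theorem~\ref{thm:split} applies. \qed

\section{Proofs for the joint RAM}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

We need one more property of the initialization. Let $c=(\ln\ell)^{-1/4}$, and condition on the set of leading links, which determines the tree. Since $\bar\Phi(\ell+x)\le e^{-\ell x}\bar\Phi(\ell)$ for $x\ge0$, an edge has $w(0)>\sigma(\ell+c)$ with conditional probability at most $e^{-c\ell}$. If each row has at most $K$ leading links, at most $\exp(O(\ell/\sqrt{\ln\ell}))$ edges leave the nodes of depth less than $H$. So, with probability tending to one, (I1)--(I5) hold and all these edges have
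\begin{equation}\label{eq:level}
u(0)=(1+o(1))\,u_* .
\end{equation}
Here we used that $\sigma$ is fixed.

\paragraph{Edges to other actions lose the race.} Let $(\rho,k)$ be one of these edges, let $h=h^k$, and suppose that $a(k)$ is not the greedy action at $h$. We claim that
\begin{equation}\label{eq:lose}
u_{\rho k}(t)\ge\frac{\delta}{2B}\,u_*\qquad\text{for all }t\le T .
\end{equation}
Since $\delta\le B$, this holds strictly at time $0$. Suppose that it holds on $[0,t]$. On that interval $p(k|\rho)\le M^{-1+o(1)}$, so $d(k)\le M^{-1+o(1)}$ by \eqref{eq:nu}. By \eqref{eq:rare}, $k$ is idle. Then \eqref{eq:idle} and the gap give
\[
V(h,k)-V_0(h)\le\Delta(h)-\delta+O(\xi)\le(1-\delta/B)\,\Delta(h)+O(\xi).
\]
By \eqref{eq:race}, \eqref{eq:clock} and \eqref{eq:level}, we get $u_{\rho k}(t)\ge(\delta/B-o(1))\,u_*$. So \eqref{eq:lose} holds strictly at time $t$, and the claim follows by continuity. In particular, all such edges together have probability at most $M^{-1+o(1)}$ throughout $[0,T]$.

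\paragraph{The gain.} At any training time $t$, couple the agent with the greedy policy. They play the same actions until the first step $\tau$ at which the agent has just taken an exit, has just taken one of the edges above, or has reached step $H$. From then on, each of them collects a discounted reward in $[0,B\gamma^\tau]$. Hence
\[
|J(\theta(t))-J^{\rm gr}|\le B\big(L(t)+M^{-1+o(1)}+\gamma^H\big).
\]
By \eqref{eq:leak}, each of the intervals $[0,T/2]$ and $[T/2,T]$ contains a time at which $L\le\xi$. At both times, $J=J^{\rm gr}+o(1)$. The last inequality of \eqref{eq:energy} then gives the same estimate at $T/2$. The statement for later times holds because $J$ is nondecreasing along the gradient flow. \qed

\subsection{Proof of Corollary~\ref{cor:bandit}}\label{app:bandit}

The optimality of the myopic rule in this problem is classical \citep{feldman}, and we recall the argument. Let $x_n=1$ if step $n$ is a success of A or a failure of B, and let $x_n=-1$ otherwise. Under each hypothesis the $x_n$ are independent, and their law does not depend on the actions. If the prior odds in favor of A are $\omega$, the posterior odds after $n$ steps are $\omega\alpha^{-X_n}$, where $X_n=x_0+\dots+x_{n-1}$. So no action affects the information received, and it is optimal to play the arm favored by the posterior.

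The uniform policy earns $1/2$ on average after any history. Hence $Q_0(h,a)-R(h,a)$ is constant, and the greedy policy is this optimal policy. For $1<\omega<1/\alpha$, the posterior odds stay bounded away from $1$, so the environment has a gap $\delta>0$. The greedy policy plays A exactly when $X_n\ge0$.

Under the training prior, every policy satisfies
\[
J^{\rm gr}-J\ge\delta\sum_n\gamma^n\Pr(a_n\text{ is not greedy}).
\]
By Theorem~\ref{thm:joint}, this sum is $o(1)$ for $t\ge T/2$. It is then $o(1)$ under each of the two hypotheses. Finally, the rule that plays A exactly when $X_n\ge0$ is also optimal for the prior $1/2$. Thus $q=q_{\rm Bayes}+o(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

Let $A=Y=\{0,1\}$ and $a(1)=0$. Step $0$ gives no reward and the observation $0$. At step $1$, action $0$ pays $3\gamma/4$, action $1$ pays nothing, and the observation $y_1$ is a fair bit. Step $2$ pays $1$ if $a_1=1$ and $a_2=y_1$. There are no other rewards. Then $J^*=\gamma^2$, and this gain is attained with one state for each action.

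Let $\rho_0=(1,0,0)$ be the row used at step $0$. For a state $k$ with $a(k)=1$, write $w_k=w_{\rho_0k}$ and $p_k=p(k|\rho_0)$. Let $F_k$ be the probability that $a_2=y_1$ given $i_1=k$. It depends only on the rows of $k$, and
\[
\frac{J}{\gamma^2}=\frac34+\sum_{k:\,a(k)=1}p_k\Big(F_k-\frac34\Big).
\]
Assume (I1)--(I3). At time $0$, every row chooses each action with probability $\frac12+o(1)$. So $F_k=\frac12+o(1)$ for all $k$, and $J/\gamma^2=\frac58+o(1)$.

Let $\tau_k(t)=\int_0^tp_k$, and consider the interval of times on which all the $\tau_k$ are at most $M^{0.95}$. A weight in a row $\rho$ of $k$ moves at speed at most $p_k\,p(j|\rho)$. As long as the weights of the row have moved by less than $1$, we have $p(j|\rho)\le M^{-1+o(1)}$. So they move by at most $M^{-0.05+o(1)}$. On this interval we therefore have $F_k=\frac12+o(1)$, and $J\le\frac34J^*$.

It remains to bound the length of the interval from below. Since $J$ is nondecreasing,
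\[
\dot w_k=\gamma^2p_k\big(F_k-J/\gamma^2\big)\le-\gamma^2p_k/9,\qquad\text{so}\qquad\tau_k(t)\le9\gamma^{-2}\big(w_k(0)-w_k(t)\big).
\]
The sum of the weights of $\rho_0$ is constant, so $Z_{\rho_0}\ge Me^{-2\sigma\ell}\ge1$ by Jensen's inequality. Hence $\frac{d}{dt}e^{-w_k}\le1/Z_{\rho_0}\le1$, and
\[
\tau_k(t)\le9\gamma^{-2}\ln\big(1+e^{2\sigma\ell}t\big).
\]
This is less than $M^{0.95}$ for $t\le\exp(M^{0.9})$, so the interval contains $[0,\exp(M^{0.9})]$. \qed

\end{document}
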